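# Objective Functions for Which Bilevel Programs over Polytopes Always Have Extreme Point Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilevel programs over polytopes are considered, with ties in the follower's problem resolved in favour of the leader. The pairs of objective functions are characterized for which an extreme point is optimal on every polytope and under every affine substitution of the arguments. Neither continuity nor uniqueness of the follower's response is assumed.

For a non-constant outer objective on the non-negative orthant there are exactly two cases. In the first, the outer objective is quasiconcave and the follower, unless wholly indifferent, ranks his choices by one fixed linear function. In the second, the outer objective is a non-decreasing function of the set of positive variables, and the inner objective is quasiconcave in the follower's arguments and satisfies a four point condition. The continuous inner objectives of this kind are shown to rank choices by the minimum of two affine functions, up to truncations which are described exactly. Those which are non-decreasing functions of the set of the follower's positive variables are precisely the bottleneck functions. With three levels, no non-constant objectives have the property.

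## 1. INTRODUCTION

Many methods of mathematical programming confine their search to the extreme points of the constraint region. For a single decision maker the scope of such methods is well understood: a function attains its minimum at an extreme point of every polytope exactly when it is quasiconcave [9].

For two decision makers, the first result was that the bilevel linear program has an optimal extreme point; see Candler and Townsley [6] and Bialas and Karwan [2], whose *k th best* algorithm rests on this fact. Calvete and Galé [3, 4] obtained the same conclusion for quasiconcave and linear fractional objectives, provided that the follower's response to every decision of the leader is unique. Calvete, Galé, Dempe and Lohse [5] proved that, under this uniqueness, quasiconcavity of both objectives characterizes the property. They also showed by an example that the conclusion can fail without uniqueness. Theirs is the closest earlier characterization. Extreme point search has further been proposed for three linear levels [14], and systems with several followers have been modelled in [1].

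Uniqueness is a hypothesis on the whole family of inner problems, and it cannot be read off from the objectives. Mathur and Puri [10] found a non-linear case in which it is not needed. They used the bottleneck function of Hammer [8], which is the largest of given times $t_j$ over the variables that are positive. They proved that an extreme point is optimal when the follower minimizes one such function and the leader minimizes a sum of two.

Thus two quite different pairs of objectives admit extreme point search without any condition on ties. This paper determines which other pairs do. The results are as follows.

1. For a non-constant outer objective there are only two extreme point theorems, one extending the linear case and one extending that of [10] (Theorem 2). This holds for arbitrary real functions.
2. In the first case the follower is essentially linear (Theorem 3).
3. In the second case the leader may use sums and products of bottleneck functions, but a follower with an objective of this kind in his own variables must have a single bottleneck function (Theorem 4).
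4. The continuous inner objectives of the second case are found completely (Theorem 5). A new family appears: the follower may pay the smaller of two affine costs. The smallest of three is, in general, not allowed.
5. Among several independent followers at most one may be non-linear (Theorem 6). With three levels no non-constant objectives have the property (Theorem 7).

The problem is described in the next section. Section 3 proves the characterization, Section 4 finds the inner objectives, and Section 5 treats larger hierarchies. The resulting algorithm is given in Section 6.

## 2. DETAILS OF THE PROBLEM

Let $E$, $C$ and $D\subseteq R^q$ be non-empty finite-dimensional convex sets, and put $K=C\times D$. Let $F:E\to R$ and $T:K\to R$ be given. The problem studied is

$$\underset{X}{\text{Min}}\ F(u(X,Y)), \tag{P1}$$

where $Y$ solves

$$\underset{Y}{\text{Min}}\ T(x(X),\,y(X,Y)), \tag{P2}$$

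subject to

$$(X,Y)\in S=\{(X,Y): AX+BY=b,\ X,Y\ge 0\}.$$

Here $S$ is non-empty and bounded, and $u,x,y$ are affine maps of $S$ into $E,C,D$, with $x$ depending on $X$ alone. A choice of $S$ and of these maps is called an *instance*. A point $(X,Y)\in S$ is *feasible* if $Y$ solves (P2), and the outer objective is minimized over all feasible points.

The pair $(F,T)$ has the **extreme point property** if, in every instance, some extreme point of $S$ is an optimal solution of (P1).

**Notations**

Throughout, $0<\lambda<1$ and $\mu=1-\lambda$. The sets $\{x\}\times D$ are the *slices* of $K$. For $a,a'\in K$, write $a'\prec a$ if they lie in the same slice and $T(a')<T(a)$. For $a=(x,y)$ and $c\in R^q$, write $c\cdot a=c\cdot y$ and $a+c=(x,y+c)$.

Three conditions on $T$ will be used.

**(Q)** $T$ is quasiconcave on every slice.

**(L)** If $a'\prec a$, then $\lambda a'+\mu b\prec\lambda a+\mu b$ for all $b\in K$ and all $\lambda$.

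**(W)** If $a'\prec a$ and $b'\prec b$, then for every $\lambda$ at least one of the points

$$\lambda a'+\mu b,\qquad \lambda a+\mu b',\qquad \lambda a'+\mu b' \tag{1}$$

is $\prec\lambda a+\mu b$.

The function $F$ is called *facial* if $F(\lambda f+\mu g)\ge \text{Max}\{F(f),F(g)\}$ for all $f,g\in E$ and all $\lambda$.

**Some Remarks and Observations**

(a) When the domains are non-negative orthants, the components of $u,x,y$ may be introduced as new variables defined by equations. The affine maps then only express that the objectives may be attached to variables of any system of linear constraints.

(b) On the orthant, $F$ is facial exactly when $F(f)\le F(g)$ whenever every variable positive in $f$ is positive in $g$. Indeed, such a $g$ equals $\lambda f+\mu h$ with $h\ge0$ for small $\lambda$, and the converse is clear. Sums and products of non-negative bottleneck functions are facial.

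(c) Condition (L) implies (W). It is the strict form of the independence axiom of utility theory [13].

(d) The following *test instance* will be used repeatedly. Take $a,a'$ in one slice, $b,b'$ in one slice, and $f_1,\dots,f_4\in E$. The leader chooses $\xi\ge0$ and the follower chooses $\omega\ge0$, subject to

$$\omega_1+\omega_2=1-\xi,\qquad \omega_3+\omega_4=\xi. \tag{2}$$

Put $(x,y)=\omega_1a+\omega_2a'+\omega_3b+\omega_4b'$ and $u=\sum\omega_if_i$. Then $S$ is a tetrahedron, and its extreme point with $\omega_i=1$ is denoted by $e_i$.

For $\xi=\mu$ the follower's region is a parallelogram, whose corners give $\lambda a+\mu b$ and the three points (1). Hence, under (Q), the point $Z_\lambda=\lambda e_1+\mu e_3$ is feasible if none of the points (1) is $\prec\lambda a+\mu b$.

**Assumptions**

By passing to affine hulls, $C$ and $D$ are taken to have non-empty interiors. The set $C$ may be a single point, in which case $T$ is a function of $y$ alone. No rank condition is imposed on $A$ or $B$. Continuity is assumed only where stated.

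## 3. SOME RESULTS

**Theorem 1.** *Let $T$ satisfy* (Q). *If* (L) *holds for one value $\lambda_0\in(0,1)$, then it holds for all $\lambda$.*

*Proof.* Repeated application with the same $b$ gives (L) for every power of $\lambda_0$. Let $a'\prec a$ and $z=\lambda a+\mu b$, and choose a power $\varepsilon<\lambda$. Then $z=\varepsilon a+(1-\varepsilon)\tilde b$ for some $\tilde b\in[a,b]$, so $z+\varepsilon(a'-a)\prec z$. This point lies between $z$ and $z+\lambda(a'-a)$. By (Q), $z+\lambda(a'-a)\prec z$. ∎

The main characterization can now be proved. Its sufficiency part follows the linear theory [2] and the argument of [10]. The view of feasibility as a reverse convex constraint appears in [12].

**Theorem 2.** *The pair $(F,T)$ has the extreme point property if and only if $F$ is quasiconcave, $T$ satisfies* (Q), *and at least one of the following holds:*

(a) *$F$ is constant;*

(b) *$T$ satisfies* (L);

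(c) *$F$ is facial and $T$ satisfies* (W).

*If the property fails, it fails on the tetrahedron* (2).

*Proof. Sufficiency.* Let $\bar X$ be an extreme point of the projection of $S$ on the leader's space. The points of $S$ with $X=\bar X$ form a face. By (Q), the inner objective attains its minimum over this face at an extreme point. Hence a feasible extreme point exists, which settles (a).

Since there are finitely many extreme points, it remains to match every feasible point $Z$ by a feasible extreme point with no greater outer value. Write $Z=\sum\lambda_kZ^k$, with extreme points $Z^k$ and positive weights of sum one.

In case (b), every $Z^k$ is feasible. Otherwise $Z^k$ could be replaced in the sum by a better response to the same decision of the leader, and by (L) this would improve $Z$ for the follower. By quasiconcavity of $F$, some $Z^k$ has outer value at most that of $Z$.

In case (c), condition (W) shows that the infeasible points of $S$ form a convex set. Hence some $Z^k$ is feasible. As $F$ is facial, its outer value is at most that of $Z$.

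*Necessity.* Suppose every test instance has an optimal extreme point.

Take $a=a'=b=b'$ and $(f_i)=(f,f,g,g)$. Every point is feasible, so $F$ attains its minimum over $[f,g]$ at an end. Thus $F$ is quasiconcave. Next take $b=a$ and $b'=a'$. Since some extreme point is feasible, $T$ attains its minimum over $[a,a']$ at an end. This is (Q).

Let $F$ be non-constant, say $F(f)<F(g)$, and suppose $a,a',b,b',\lambda$ violate (W). Take $(f_i)=(f,g,f,g)$. Then $Z_\lambda$ is feasible with value $F(f)$. The points $e_1,e_3$ are infeasible, and $e_2,e_4$ have value $F(g)$. This contradiction proves (W).

Finally, suppose $F$ is not facial, say $F(\lambda f+\mu g)<F(g)$. If (L) fails, then by Theorem 1 it fails for this $\lambda$, at some $a,a',b$. Take $b'=b$ and $(f_i)=(f,g,g,g)$. Then $Z_\lambda$ is feasible with value less than $F(g)$. The point $e_1$ is infeasible, and the other extreme points have value $F(g)$. This contradiction proves (L). ∎

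## 4. THE INNER OBJECTIVE FUNCTIONS

Conditions (L) and (W) are now solved. The first result is a variant of the classical representation of independent preferences [13]. The argument with disjoint intervals is due to Debreu [7].

**Theorem 3.** *$T$ satisfies* (Q) *and* (L) *if and only if there are a vector $c$ and a set $C_0\subseteq C$, with $\lambda C_0+\mu C\subseteq C_0$ for all $\lambda$, such that $T(x,\cdot)$ is a strictly increasing function of $c\cdot y$ for $x\in C_0$ and is constant for $x\notin C_0$.*

Such a set $C_0$ is either empty or contains the interior of $C$.

*Proof.* Sufficiency is immediate. For necessity, let $C_0$ consist of those $x$ on whose slice $T$ is not constant. By (L), $\lambda C_0+\mu C\subseteq C_0$.

Fix $x\in C_0$. Let $P_x\subseteq R^q$ consist of the positive multiples of the differences $a'-a$ with $a'\prec a$ in this slice. An interior point $z$ of the slice can be written as $\varepsilon a+(1-\varepsilon)b$, with $b$ in the slice, for all small $\varepsilon$. Hence (L) gives $z+\varepsilon d\prec z$ for $d\in P_x$ and all small $\varepsilon>0$. By transitivity, $P_x$ is a convex cone. It does not contain $0$, so there is $c\ne0$ with $c\cdot d\le0$ on $P_x$. Thus $c\cdot w<c\cdot w'$ implies $T(w)\le T(w')$ in the slice.

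Suppose $c\cdot d=0$ for some $d\in P_x$. For a fixed small $\varepsilon$ and all small $s$, the open intervals

$$\big(T(z+sc+\varepsilon d),\ T(z+sc)\big)$$

are non-empty and pairwise disjoint. There are uncountably many of them, which is impossible. Hence $c\cdot d<0$ on $P_x$, and $T(x,\cdot)$ is a non-decreasing function of $c\cdot y$. It is strictly increasing because no interior point of the slice is a local minimizer.

Each $P_x$ is therefore an open half-space. By (L), both $P_x$ and $P_{x'}$ are contained in $P_{(x+x')/2}$, so they coincide. Thus one vector $c$ serves for all $x\in C_0$. ∎

The next result explains why the two levels are treated differently in [10].

**Theorem 4.** *Let $T$ be a facial function of $y$ alone on the non-negative orthant. Then $T$ satisfies* (W) *if and only if it is a bottleneck function, that is,*

$$T(y)=\text{Max}\{t_0;\ t_j \text{ for } y_j>0\}$$

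*for some numbers $t_0,t_1,\dots,t_q$.*

*Proof.* A bottleneck function satisfies $T(\lambda a+\mu b)=\text{Max}\{T(a),T(b)\}$, so the third point in (1) serves.

Conversely, by Remark (b), $T(y)=\phi(\{j:y_j>0\})$ with $\phi$ non-decreasing. Suppose $\phi(I\cup J)$ exceeds both $\phi(I)$ and $\phi(J)$. Let $a'$, $b'$ and $a=b$ have their positive variables in $I$, $J$ and $I\cup J$ respectively. All three points (1) then have value $\phi(I\cup J)$, contrary to (W). Hence $\phi(I\cup J)=\text{Max}\{\phi(I),\phi(J)\}$ always. Take $t_0=\phi(\emptyset)$ and $t_j=\phi(\{j\})$. ∎

For the continuous case, let $K_g$ be the set of points of $K$ which are not global minimizers of $T$ on their slice. Let $K_l$ be the set of those which are not local minimizers on their slice.

**Theorem 5.** *A continuous function $T$ satisfies* (Q) *and* (W) *if and only if both of the following hold.*

(i) *There are affine functions $\ell_1,\ell_2$ on $K$, possibly equal, such that*

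$$T(x,y)=\psi_x(m(x,y)),\qquad m=\text{Min}\{\ell_1,\ell_2\},$$

*where each $\psi_x$ is non-decreasing on the interval $m(x,D)$ and repeats no value except possibly its least and its greatest.*

(ii) *The sets $K_g$ and $K_l$ are convex.*

*If every $\psi_x$ is strictly increasing, then* (ii) *follows from* (i).

*Proof of sufficiency.* Condition (Q) holds because $m$ is concave.

It is shown first that $m$ satisfies (W). Let $m(a')<m(a)$, $m(b')<m(b)$ and $z=\lambda a+\mu b$, and say $m(z)=\ell_1(z)$. If $\ell_1(a')<\ell_1(a)$ or $\ell_1(b')<\ell_1(b)$, the first or the second point in (1) serves. Otherwise $\ell_2(a')<\ell_1(a)$ and $\ell_2(b')<\ell_1(b)$. Then $\ell_2(\lambda a'+\mu b')<\ell_1(z)$, and the third point serves.

Condition (W) implies (ii); for $K_l$, take $a',b'$ arbitrarily close to $a,b$. This proves the last sentence of the theorem.

Now assume (i) and (ii), and suppose $a'\prec a$ and $b'\prec b$ violate (W) for $T$ at $z$. Some point $w$ in (1) has $m(w)<m(z)$, so $T(z)=T(w)$ is a repeated value. It is not the least value, since $z\in K_g$. Hence it is the greatest. By (Q), $T$ takes this value on the whole parallelogram $\lambda[a,a']+\mu[b,b']$.

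Let $\hat a$ be the last point from $a$ to $a'$ with value at least $T(a)$, and define $\hat b$ likewise. Both lie in $K_l$, and hence so does $\hat z=\lambda\hat a+\mu\hat b$. Applying (W) for $m$ to $\hat a,a',\hat b,b'$ gives a point $\hat w$ of the parallelogram with $m(\hat w)<m(\hat z)$. So $T$ takes its greatest value on a neighbourhood of $\hat z$ in the slice. This contradicts $\hat z\in K_l$.

*Proof of necessity.* Condition (ii) has already been derived from (W). Call a value *intermediate* on a slice if $T$ takes both smaller and larger values there. Let $\Omega$ be the open set of interior points of $K$ with intermediate values. If $\Omega$ is empty, then $T$ is constant on every slice and (i) holds. So assume $\Omega\ne\emptyset$. The proof has five parts.

*Part 1. No intermediate value is taken on an open subset of a slice.*

Work in the slice. Suppose $T$ equals an intermediate value $t$ on a ball about $a$, and let $U$ be the convex set $\{T\ge t\}$. Choose an interior point $b$ with $T(b)>t$, put $b'=a$, and fix $\lambda$ so that $\lambda a+\mu b$ lies in the ball.

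Let $p\in U$ be a limit of points $a'$ with $T(a')<t$. The points $\lambda p+\mu a$ and $\lambda p+\mu b$ are interior to $U$. So for $a'$ near $p$, all three points (1) lie in $U$. This contradicts (W).

For $z=(x,y)\in\Omega$, put $U(z)=\{y'\in D:T(x,y')\ge T(z)\}$. Then

$$\text{int}\,U(z)=\{y'\in\text{int}\,D: T(x,y')>T(z)\}. \tag{3}$$

One inclusion follows from continuity. For the other, suppose an interior point $y'$ of $U(z)$ has value $T(z)$, and let $V$ be a ball of larger values. For small $\varepsilon>0$, the ball $y'-\varepsilon(V-y')$ lies in $U(z)$. By (Q) its values are at most $T(z)$. So $T$ is constant on it, which has just been excluded.

*Part 2. Normals.*

For $z=(x,y)\in\Omega$, let $N(z)$ be the set of unit vectors $c$ with $c\cdot(y'-y)\ge0$ for all $y'\in U(z)$. By (3), $y$ is a boundary point of $U(z)$. Hence $N(z)\neq\emptyset$ and $z\in K_l$.

The map $N$ has a closed graph over $\Omega$. Indeed, if $z_k\to z$, then by (3) every interior point of $U(z)$ eventually lies in $U(z_k)$.

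If $a$, $b$ and $z=\lambda a+\mu b$ lie in $\Omega$, then

$$N(z)=\{c\}\ \text{ implies }\ N(a)=\{c\}\ \text{ or }\ N(b)=\{c\}. \tag{4}$$

Otherwise take $c_a\in N(a)$ and $c_b\in N(b)$, both different from $c$, and put $d=c-c_a$, $e=c-c_b$. Since $c_a\cdot d<0$ and $c_b\cdot e<0$, we have $a+\varepsilon d\prec a$ and $b+\varepsilon e\prec b$ for small $\varepsilon$. But $\lambda d$, $\mu e$ and $\lambda d+\mu e$ have positive products with the only normal $c$ at $z$, so they point into $U(z)$. This contradicts (W).

Next let $V\subseteq\text{int}\,K$ be open and convex, with $c\in N(z)$ for all $z\in V\cap\Omega$. Then

$$a'\prec a\ \text{ and }\ a,a'\in V\ \text{ imply }\ c\cdot a'<c\cdot a. \tag{5}$$

To see this, take $z\in[a',a]$ with $T(a')<T(z)<T(a)$. By (3), $c\cdot a>c\cdot z$, which gives (5). It follows that for $z\in V\cap\Omega$ the set $U(z)$ contains a half-ball with normal $c$ at $z$, so $N(z)=\{c\}$.

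Let $R_c$ be the interior of $\{z\in\Omega:c\in N(z)\}$. By the last observation, $N=\{c\}$ on $R_c$, so these open sets are disjoint.

Their union is dense in $\Omega$. Indeed, points with a unique normal are dense in the boundary of a convex set with non-empty interior, since a convex function is differentiable on a dense set [11, Theorem 25.5]. Let $N(z)=\{c\}$, and take a small ball about $z$ in $\Omega$. By (4), the ball is covered by its relatively closed subset $\{c\in N\}$ and the reflection of that subset in $z$. So the subset has an interior point.

*Part 3. At most two of the sets $R_c$ are non-empty.*

Let $O=\text{int}\,K_l$, an open convex set containing $\Omega$. Each point of $O$ has points of $\Omega$ arbitrarily near it in its own slice. Hence $\bigcup R_c$ is dense in $O$.

Let $M$ be any union of sets $R_c$. The set $\lambda M+\mu M$ is open and contained in $O$. By (4), its points in $\bigcup R_c$ belong to $M$. Thus it lies in the closure $\overline M$, and so $\overline M$ is convex.

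Suppose at least two of the sets are non-empty. For each non-empty $R_c$, the closure of $R_c$ and the closure of the union of the others are convex, have disjoint interiors, and cover $O$. So a hyperplane $\Pi_c$ separates them, and $R_c$ is dense in the part of $O$ on its side of $\Pi_c$.

Take two of these sets, $R_{c_1}$ and $R_{c_2}$. The union of their closures is convex, so a segment joining them contains a point $p\in O$ common to both closures. This point lies on $\Pi_{c_1}$ and on $\Pi_{c_2}$. The two corresponding open half-balls at $p$ are disjoint, and hence opposite. So the hyperplanes coincide, $R_{c_1}\cup R_{c_2}$ is dense in $O$, and there is no third set.

*Part 4. Construction of $m$.*

If only one $R_c$ is non-empty, then $c\in N(z)$ throughout $\Omega$, by the closed graph. Put $\ell_1=\ell_2=c\cdot y$. Then (5) holds with $V=\text{int}\,K$, and Part 5 applies.

Otherwise the common hyperplane $\Pi$ divides $\text{int}\,K$ into open convex sets $K_1,K_2$, and (5) holds on $K_i$ with $c_i$. Put $O_i=O\cap K_i$. Since $O$ contains no local minimizer, $T$ is a strictly increasing function of $c_i\cdot y$ on each slice of $O_i$. Consequently $O_i=\Omega\cap K_i$.

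The hyperplane $\Pi$ is not parallel to the slices. Otherwise the slice through a point of $\Pi\cap O$ would lie in $\Pi$ and contain a point of $\Omega$ with a unique normal. By the closed graph, both $c_1$ and $c_2$ would be normals there.

Call $(a,w)\in O_1\times O_2$ a *matched pair* if $a,w$ lie in one slice and $T(a)=T(w)$. Matched pairs exist arbitrarily near any $p\in\Pi\cap O$, within its slice. To see this, let $n$ be the unit normal to $\Pi$ in that slice, pointing into $K_1$.

- If $c_1\ne-n$ and $c_2\ne n$, then $T$ increases strictly from $p$ along $c_1+n$ in $O_1$, and along $c_2-n$ in $O_2$.
- Otherwise, since $c_1\ne c_2$, we have $c_1\ne n$ and $c_2\ne -n$. Then $T$ decreases strictly from $p$ along $n-c_1$ in $O_1$, and along $-n-c_2$ in $O_2$.

In both cases continuity gives matched pairs.

For a matched pair in the slice $x$, define $h(x,\,c_1\cdot a)=c_2\cdot w$. By strict monotonicity and the intermediate value theorem, $h$ is well defined on an open set $G$, is continuous, and is strictly increasing in its last argument. For fixed $x$, the section of $G$ is an interval. It is non-empty exactly when the slice meets both $O_1$ and $O_2$, and these $x$ form a convex set. Hence $G$ is connected.

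It is shown next that $h$ is affine. Fix a matched pair $(a_0,w_0)$. Since $U(a_0)=U(w_0)$, we have $c_1\cdot w_0\ge c_1\cdot a_0$. Equality would put $c_1$ in $N(w_0)=\{c_2\}$. With the symmetric argument, this gives

$$c_1\cdot w_0>c_1\cdot a_0,\qquad c_2\cdot a_0>c_2\cdot w_0. \tag{6}$$

So the open segment between $a_0$ and $w_0$ enters, and therefore lies in, the interior of $U(a_0)$. By (3), its midpoint has a value greater than $T(a_0)$.

Let $(a,w)$ and $(b,\tilde w)$ be matched pairs near $(a_0,w_0)$. Apply (W) with $\lambda=\tfrac12$, $a'=w-\varepsilon c_2$ and $b'=\tilde w-\varepsilon c_2$. The first two points in (1) are near the midpoint just considered, so neither is an improvement. Hence the third is. Letting $\varepsilon\to0$,

$$T\big(\tfrac12(w+\tilde w)\big)\le T\big(\tfrac12(a+b)\big).$$

Exchanging the two sides of $\Pi$ gives the reverse inequality. Thus midpoints of nearby matched pairs are matched. The continuous function $h$ therefore preserves midpoints locally, and so is locally affine. As $G$ is connected, $h$ is affine.

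Extend $h$ affinely, and put

$$\ell_1(x,y)=h(x,c_1\cdot y),\qquad \ell_2(x,y)=c_2\cdot y .$$

Matched pairs satisfy $\ell_1(a)=\ell_2(w)$. Passing to limits, $\ell_1=\ell_2$ on $\Pi\cap O$, and hence on $\Pi$. By (6), $\ell_2(a_0)>\ell_2(w_0)=\ell_1(a_0)$. Therefore $m=\ell_i$ on $K_i$.

For $i,j\in\{1,2\}$, consider the pairs $(a,w)\in K_i\times O_j$ lying in one slice with $m(a)<m(w)$. They form a convex set. On this set $T(a)\ne T(w)$, since equality would give $a\in O_i$ and then $m(a)=m(w)$. The set contains a pair with $T(a)<T(w)$: take a pair in $O_i\times O_j$ with equal values and move $a$ slightly along $-c_i$. By connectedness, $T(a)<T(w)$ throughout. In the same way, $m(a)>m(w)$ implies $T(a)>T(w)$.

Now let $a'\prec a$, with both points in $K_1\cup K_2$. Choose $w\in[a',a]\setminus\Pi$ with $T(a')<T(w)<T(a)$. Then $w\in O_1\cup O_2$, and so $m(a')\le m(w)\le m(a)$.

*Part 5. Conclusion.*

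In both cases of Part 4, $m(a')\le m(a)$ holds for a dense set of pairs $a'\prec a$. By continuity it holds for all of them.

Suppose equality holds for some pair. The relation $a'\prec a$ persists under small changes within the slice. Hence $a'$ is a local, and so a global, maximizer of the concave function $m$ on the slice, while $a$ is a local minimizer with the same value. Then $m$ is constant near $a$ in the slice. This is impossible, since neither $\ell_i$ is constant in $y$.

Thus $a'\prec a$ implies $m(a')<m(a)$. Hence $T$ is a non-decreasing function of $m$ on every slice. By Part 1, no intermediate value is repeated. ∎

**Corollary.** *Let $T$ be continuous, with a continuous and nowhere vanishing gradient in $y$ on $\text{int}\,K$. If $(F,T)$ has the extreme point property for some non-constant $F$, then there is a vector $c$ such that $T(x,\cdot)$ is a strictly increasing function of $c\cdot y$ for every interior $x$.*

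*Proof.* By Theorem 2, (Q) and (W) hold. In the preceding proof $\Omega=\text{int}\,K$, and $N(z)$ consists of the normalized gradient alone. A point of $\Pi\cap O$ would have two normals, so only one $R_c$ occurs. Monotonicity is strict because the gradient does not vanish. ∎

In particular, on positive arguments, none of the inner objectives $y_1/y_2$, $y_1y_2$ and $x_1y_1+x_2y_2$ has the property with any non-constant outer objective.

## 5. MORE THAN TWO DECISION MAKERS

Suppose first that there are $r$ independent followers. Follower $i$ chooses $Y^i\ge0$ subject to his own constraints $A^iX+B^iY^i=b^i$, and minimizes $T_i(x^i(X),y^i(X,Y^i))$. The joint region $S$ is non-empty and bounded, and a point is feasible if every response is optimal. The extreme point property is defined as before.

**Theorem 6.** *Let $F$ be non-constant. Then $(F;T_1,\dots,T_r)$ has the extreme point property if and only if every pair $(F,T_i)$ has it and all but at most one of the $T_i$ satisfy* (L).

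*Proof.* For sufficiency, a feasible extreme point exists as in Theorem 2, because for fixed $X$ the region is the product of the followers' regions. Let $Z=\sum\lambda_kZ^k$ be feasible, with extreme points $Z^k$ and positive weights. Every $Z^k$ is optimal for each follower satisfying (L). If all followers satisfy (L), quasiconcavity of $F$ completes the proof. Otherwise $F$ is facial and the remaining follower satisfies (W). Some $Z^k$ is then optimal for him as well, and its outer value is at most that of $Z$.

For necessity, the condition on pairs follows by giving the other followers no choice. Suppose $T_1$ and $T_2$ both violate (L). By Theorem 1 they do so with $\lambda=\tfrac12$, say at $a,a',b$ and at $\tilde a,\tilde a',\tilde b$.

Let the leader choose $\xi\in[0,1]$. Let the two followers choose $\omega\in[0,1-\xi]$ and $\tilde\omega\in[0,\xi]$, with arguments

$$(1-\xi-\omega)a+\omega a'+\xi b\qquad\text{and}\qquad(\xi-\tilde\omega)\tilde a+\tilde\omega\tilde a'+(1-\xi)\tilde b .$$

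Put $u=f+(\omega+\tilde\omega)(g-f)$, where $F(f)<F(g)$. By (Q), the point $(\xi,\omega,\tilde\omega)=(\tfrac12,0,0)$ is feasible, and its value is $F(f)$. The extreme points $(0,0,0)$ and $(1,0,0)$ are infeasible. The other two, $(0,1,0)$ and $(1,0,1)$, have value $F(g)$. So no extreme point is optimal. ∎

In a three level problem, call a point of $S$ a *response* if it is optimal for the lowest level, given the decisions above. A point is feasible if it minimizes the middle objective among the responses with the same top level decision. The top objective is minimized over the feasible points.

**Theorem 7.** *Let $F_1,F_2,F_3$ be any non-constant real functions on convex sets. There is a three level problem on a simplex of dimension at most six, whose top, middle and lowest objectives are $F_1,F_2,F_3$ composed with affine maps, in which no extreme point is optimal.*

*Proof.* If $(F_2,F_3)$ lacks the extreme point property, take a failing test instance and give the top level no choice. Then no extreme point is feasible. So by Theorem 2 it may be assumed that $F_3$ satisfies (L) or that $F_2$ is facial.

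Restrict each $F_i$ to a segment, obtaining a function $\phi_i$ on $[0,1]$ with $\phi_i(0)<\phi_i(1)$. Let the three levels choose $\xi$, $(X_1,\dots,X_4)$ and $(\omega_1,\dots,\omega_7)$, all non-negative, subject to

$$X_1+X_2=1-\xi,\qquad X_3+X_4=\xi,$$

$$X_1=\omega_1+\tfrac12\omega_5,\qquad X_2=\omega_2+\tfrac12(\omega_6+\omega_7),$$

$$X_3=\omega_3+\tfrac12\omega_6,\qquad X_4=\omega_4+\tfrac12(\omega_5+\omega_7).$$

The region is a simplex, with extreme points $e_i$ given by $\omega_i=1$. The objectives, from the top, are

$$\phi_1(1-\omega_1-\omega_3),\qquad \phi_2(1-\omega_2-\omega_4),\qquad \phi_3(\omega_1+\omega_2+\omega_3+\omega_4).$$

Every response with $\xi=\tfrac12$ has middle value at least $\phi_2(1)$. To prove this, note that $\omega_1+\omega_2=\omega_3+\omega_4$ at such a point, and consider the two cases.

- Let $F_3$ satisfy (L). By Theorem 3, $\phi_3$ is strictly increasing. If $\omega_2+\omega_4>0$, then one of $\omega_1\omega_4$, $\omega_2\omega_3$, $\omega_2\omega_4$ is positive. The lowest level gains by moving weight from that pair to $\omega_5$, $\omega_6$ or $\omega_7$ respectively. So every response has $\omega_2=\omega_4=0$.
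- Let $F_2$ be facial. Then $\phi_2(s)\ge\phi_2(1)$ for $s>0$. The argument $s=0$ occurs only at $\omega_2=\omega_4=\tfrac12$, where the lowest level prefers $e_7$.

At $Z=\tfrac12(e_1+e_3)$, at $e_2$ and at $e_4$, the lowest level has no choice, so these points are responses. Hence $Z$ is feasible, with top value $\phi_1(0)$. The middle level prefers $e_2$ to $e_1$ and $e_4$ to $e_3$, so $e_1$ and $e_3$ are infeasible. The other five extreme points have top value $\phi_1(1)$. ∎

Further levels may be added with no variables and constant arguments. Hence the conclusion holds for any number of levels, provided three of the objectives are non-constant.

## 6. ALGORITHM TO FIND AN OPTIMAL SOLUTION OF (P1)

The ranking scheme of [2, 10] is as follows.

**Step 1.** Generate the extreme points of $S$ in non-decreasing order of the outer objective.

**Step 2.** Test the next point $(\bar X,\bar Y)$ for feasibility. If it is infeasible, repeat Step 2.

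**Step 3.** Return $(\bar X,\bar Y)$.

This scheme returns an optimal solution in every instance exactly for the pairs in Theorem 2.

Step 2 is simple for the objectives of Section 4. Those of Theorem 3 need one linear program, and those of Theorem 4 are tested as in [10]. For those of Theorem 5, minimize $\ell_1$ and $\ell_2$ separately over the follower's region at $\bar X$. One of the two solutions minimizes $m$, and hence $T$. So $(\bar X,\bar Y)$ is feasible exactly when neither solution has a smaller value of $T$.

## 7. CONCLUDING REMARKS

(i) The results do not conflict with [3, 4, 5], where only instances with unique responses are admitted. They show that some restriction on the instance is unavoidable for every pair outside Theorem 2, and for every three non-constant objectives.

(ii) Theorem 2 covers all functions, but the discontinuous solutions of (W) have been listed only in the cases of Theorems 3 and 4. Others exist. One is a follower who minimizes a bottleneck time and then breaks ties by a linear cost. To check (W), let $a$ take at least as long as $b$. If both $a'$ and $b'$ are faster than $a$, the third point in (1) serves. Otherwise one of the two improvements lowers the cost at the time of $a$, and the first or second point serves.

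(iii) A concave $T$ on the orthant is continuous on the relative interior of each face. If it satisfies (W), it therefore has the form of Theorem 5 on each of these sets.

(iv) Ties resolved against the leader have not been treated. No claim is made about the number of extreme points that must be ranked.

**Example.** Let $S$ be given by (2). Let the outer objective be the bottleneck function with time 1 for $\omega_1,\omega_3$ and time 2 for $\omega_2,\omega_4$.

First take the inner objective $\text{Min}\{1,\ 3-3\omega_2\}$. A point with $\omega_2=\omega_4=0$ is feasible exactly when $\xi\ge1/3$. The extreme point $e_3$ is optimal, with value 1, in agreement with Theorems 2 and 5.

Next keep this follower, but give the leader the linear objective $\xi+\omega_2+\omega_4$. The optimal value is $1/3$, whereas every feasible extreme point has value at least 1. Thus the leader's objective in Theorem 2(c) cannot be replaced by a linear one.

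Finally restore the bottleneck leader, and take the inner objective $\text{Min}\{1,\ 3-3\omega_2,\ 3-3\omega_4\}$. A point with $\omega_2=\omega_4=0$ is now feasible exactly when $1/3\le\xi\le2/3$. The optimal value is 1, but the only feasible extreme points, $e_2$ and $e_4$, have value 2. Thus the two affine functions in Theorem 5 cannot be replaced by three.
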